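# A Scalar Proof That Sparse Bayesian Learning Localizes More Sources Than Sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*—Balkan, Kreutz-Delgado and Makeig showed that noiseless M-SBL recovers a support of any size when the sources are orthogonal and the outer products of the dictionary columns are linearly independent. We derive their theorem from one scalar fact: $\log v+c/v$ decreases as $v$ moves toward $c$. After a change of basis, this shows that the M-SBL cost falls along the whole segment from any feasible point to the true source powers. The proof uses no matrix derivatives or optimality conditions, and it treats all support sizes at once.**

***Index Terms*—Sparse Bayesian learning, joint sparsity, source localization, local minima**

## I. Introduction

Locating sources with a sensor array is a standard application of jointly-sparse recovery. Without noise, $L$ snapshots from $M$ sensors satisfy

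$$Y=AX=A_SX_S. \tag{1}$$

Here $A=[a_1\ \dots\ a_N]\in\mathbb R^{M\times N}$ is a known dictionary, and $S$ indexes the $k$ nonzero rows of $X\in\mathbb R^{N\times L}$. The task is to determine $S$ from $Y$.

Wipf and Rao [2], [3] showed that multiple measurement sparse Bayesian learning (M-SBL) recovers $k<M$ orthogonal sources under a spark condition on $A$. Balkan, Kreutz-Delgado and Makeig [1] gave a guarantee for every $k$, in the sense that the noiseless cost has a single local minimum, with support $S$. For $k\ge M$, they follow [3] in differentiating a two-parameter perturbation of the covariance. They combine the two optimality conditions through the equality case of an eigenvalue inequality, and then rebuild the covariance from eigenvectors. For $k<M$ they cite [2].

The later recovery guarantees in [4] and [5] concern global minimizers. The closest later argument we know is due to Busbib and Wiesel [6], who use a trace identity to exclude spurious stationary points for positive definite Toeplitz covariances.

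In this paper, we prove the theorem of [1] by evaluating the cost along a line segment. In a suitable basis it splits into scalar variance fits, and no fit gets worse as we move toward the truth. This one observation excludes every other local minimum, shows that the truth is the global minimum, and covers singular covariances. The only tool needed is the spectral theorem.

Section II recalls M-SBL and Section III gives the proof. Section IV works two examples, and Section V concludes.

## II. M-SBL

M-SBL models the entries of the $i$-th row of $X$ as independent centered Gaussians with variance $\gamma_i\ge0$. Write

$$R(\gamma)=\sum_{i=1}^N\gamma_ia_ia_i^T,\qquad C=\frac1LYY^T,\qquad \Sigma=R(\gamma)+\sigma^2I.$$

Maximizing the marginal likelihood amounts to minimizing

$$\mathcal L_\sigma(\gamma)=\log|\Sigma|+\operatorname{tr}(\Sigma^{-1}C) \tag{2}$$

over $\gamma\ge0$. The support estimate is $\{i:\gamma_i\neq0\}$, and the noiseless case is the limit $\sigma\to0$.

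## III. Analysis

### A. Local Minima

Call $\gamma\ge0$ *feasible* if $\operatorname{range}C\subseteq\operatorname{range}R(\gamma)$, that is, if the columns it selects can produce the data. Otherwise the trace in (2) grows like $\sigma^{-2}$, while $\log|\Sigma|\ge M\log\sigma^2$. The cost then tends to $+\infty$, so such points are excluded.

Let $\gamma$ be feasible and let $r=\operatorname{rank}R(\gamma)$. In an orthonormal basis whose first $r$ vectors span the range of $R(\gamma)$,

$$R(\gamma)=\begin{pmatrix}R_1&0\\0&0\end{pmatrix},\qquad C=\begin{pmatrix}C_1&0\\0&0\end{pmatrix},\qquad R_1\succ0.$$

Hence, as $\sigma\to0$,

$$\mathcal L_\sigma(\gamma)=(M-r)\log\sigma^2+\ell(\gamma)+o(1),\qquad \ell(\gamma)=\log|R_1|+\operatorname{tr}(R_1^{-1}C_1). \tag{3}$$

So in the noiseless limit, *a smaller rank means a lower cost, and at equal rank a smaller $\ell$ does*. Local and global minima refer to this comparison. When $C$ is invertible, every feasible point has $r=M$, and $\ell$ is exactly the limiting cost [1, eq. (8)] divided by $L$.

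### B. Exact Support Recovery Conditions

**Definition.** Let $f(A)$ be the matrix with columns $\operatorname{vech}(a_ia_i^T)$, where vech lists the entries on and below the diagonal. Thus $f(A)\gamma=\operatorname{vech}R(\gamma)$.

**Theorem 1** ([1]). *Let $Y$ be given by (1), with $k$ arbitrary. Suppose that*

*(i) $X_SX_S^T$ is diagonal, and*

*(ii) $\operatorname{rank}f(A)=N$.*

*Then the noiseless M-SBL cost has exactly one local minimum, which is also global. It is the vector of source powers $\gamma^\circ_i=\|x_{i\cdot}\|^2/L$, whose support is $S$.*

**Proof.** By (i), $C=R(\gamma^\circ)$, so $\gamma^\circ$ is feasible. Take any other feasible $\gamma$. By (ii), $R(\gamma)\ne C$. Consider the segment

$$\gamma(t)=(1-t)\gamma+t\gamma^\circ,\qquad R(\gamma(t))=(1-t)R(\gamma)+tC,\qquad 0\le t\le1.$$

Diagonalize $R_1^{-1/2}C_1R_1^{-1/2}=U\operatorname{diag}(c_j)U^T$ with $U$ orthogonal, and set $B=R_1^{1/2}U$. Then

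$$R_1=BB^T,\qquad C_1=B\operatorname{diag}(c_j)B^T,$$

where the $c_j$ are nonnegative and not all equal to $1$. The leading block of $R(\gamma(t))$ is $B\operatorname{diag}(v_j)B^T$, with $v_j=1-t+tc_j$. For $t<1$ all $v_j$ are positive, so $\gamma(t)$ is feasible, the rank stays $r$, and

$$\ell(\gamma(t))=\log|R_1|+\sum_{j=1}^r\Big(\log v_j+\frac{c_j}{v_j}\Big). \tag{4}$$

The function $\log v+c/v$ has derivative $(v-c)/v^2$, so it strictly decreases as $v$ moves toward $c$. As $t$ grows, each $v_j$ with $c_j\ne1$ moves from $1$ toward $c_j$, and the others stay fixed. The cost therefore strictly decreases on $[0,1)$, and $\gamma$ is not a local minimum.

At $t=1$, either (4) still holds or the rank drops. In both cases $\gamma^\circ$ has a lower cost than $\gamma$, so $\gamma^\circ$ is the global minimum. ∎

### C. Remarks

*1) Relation to earlier proofs.* The use of (ii) comes from [1], and our segment lies in the family $\alpha R+\beta C$ used in [1], [3]. Simultaneous diagonalization is a classical way to maximize the unconstrained Gaussian likelihood [7]. The role of the log-determinant as a rank penalty is also known; see [8]. The simplification is to diagonalize *before* differentiating. Equation (4) then replaces the two optimality conditions, the eigenvalue inequality and the eigenvector argument in [1, eqs. (9)–(16)], as well as the appeal to [2].

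The identity used in [6] says that the gradient of the cost, paired with $R-C$, equals $\|R^{-1/2}(R-C)R^{-1/2}\|_F^2$. It could also be adapted to shorten [1]. That route needs the matrix gradient, an optimality condition at the boundary of the orthant, and a separate reason why $\gamma^\circ$ is a minimum. Moreover, [6] assumes that $C$ is invertible, which excludes every $k<M$.

*2) The dictionary condition.* We used (ii) only to know that $\gamma^\circ$ is the sole nonnegative solution of $R(\gamma)=C$. Given (i), this weaker condition is necessary as well as sufficient, since the cost depends on $\gamma$ only through $R(\gamma)$. A corresponding criterion for global minimizers appears in [5].

*3) Other readings of noiseless recovery.* One could instead ask for the limit of the M-SBL iteration, or minimize (2) before letting $\sigma\to0$. The supplement below, which Theorem 1 does not use, shows that both lead to the same answer.

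With $\dagger$ denoting the pseudoinverse, put

$$s_i=a_i^T\Sigma^\dagger a_i,\qquad q_i=a_i^T\Sigma^\dagger C\Sigma^\dagger a_i.$$

The update [1, eq. (7)] is $\gamma_i\leftarrow\gamma_i\sqrt{q_i/s_i}$, with zero entries left at zero. For $\sigma>0$ we have $\partial\mathcal L_\sigma/\partial\gamma_i=s_i-q_i$. As in [1], convergence of the iteration is assumed rather than proved.

**Proposition 2.** *Assume (i) and (ii). Let $\sigma_n\to0$ and $\gamma^{(n)}\to\gamma$, where either*

*(a) the $\gamma^{(n)}$ are iterates of the update from a positive vector, with step $n$ using $\sigma_n\ge0$, or*

*(b) each $\gamma^{(n)}$ is a local minimum of $\mathcal L_{\sigma_n}$, with $\sigma_n>0$.*

*Then $\gamma=\gamma^\circ$.*

**Proof.** Write $R=R(\gamma)$, $\Sigma_n=R(\gamma^{(n)})+\sigma_n^2I$ and $J=S\cup\operatorname{supp}\gamma$. By (ii), no $a_i$ is zero. By (i),

$$q_i=\sum_{j\in S}\gamma_j^\circ(a_i^T\Sigma^\dagger a_j)^2\ge\gamma_i^\circ s_i^2. \tag{5}$$

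In case (a), this keeps the entries indexed by $S$ positive at every step. In both cases, therefore, each $i\in J$ satisfies $a_i\in\operatorname{range}\Sigma_n$, and

$$\liminf_n q_i^{(n)}/s_i^{(n)}\le1,\qquad q_i^{(n)}/s_i^{(n)}\to1\ \text{ if }\gamma_i>0. \tag{6}$$

In (a), (6) holds because the positive sequence $\gamma_i^{(n)}$ converges. In (b), it follows from first-order optimality.

Let $g(a,\Sigma)=\sup_u(2a^Tu-u^T\Sigma u)$. This equals $a^T\Sigma^\dagger a$ for $a\in\operatorname{range}\Sigma$, and $+\infty$ otherwise. Fixing $u$ shows that $\liminf g(a,\Sigma_n)\ge g(a,R)$. For each $\theta\in(0,1)$, eventually $\gamma^{(n)}\ge\theta\gamma$, so $\Sigma_n\succeq\theta R$ and $g(a,\Sigma_n)\le g(a,R)/\theta$. Hence $g(a,\Sigma_n)\to g(a,R)$.

Now (5) and (6) give $g(a_i,R)\le1/\gamma_i^\circ$ for $i\in S$, so $\gamma$ is feasible. By polarization, $a_i^T\Sigma_n^\dagger a_j\to a_i^TR^\dagger a_j$ for $i,j\in J$. At $\Sigma=R$ we thus have $q_i\le s_i$ on $J$, with equality where $\gamma_i>0$. The trace identity of [6], applied on the range of $R$, gives

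$$0\le\sum_{i\in J}(\gamma_i^\circ-\gamma_i)(s_i-q_i)=\operatorname{tr}\big[(C-R)R^\dagger(R-C)R^\dagger\big]=-\big\|R_1^{-1/2}(C_1-R_1)R_1^{-1/2}\big\|_F^2.$$

So $R=C$, and (ii) gives $\gamma=\gamma^\circ$. ∎

## IV. Examples

### A. More Sources Than Sensors

Let $M=2$, $A=[e_1,\ e_2,\ e_1+e_2]$ and $\gamma^\circ=(1,1,1)$. Condition (ii) holds. At $\gamma=(1,1,0)$ we have $R=I$ and $c=(3,1)$, so

$$\ell(\gamma(t))=\log(1+2t)+\frac3{1+2t}+1.$$

This falls from $4$ to the minimum value $2+\log3$.

### B. A Singular Covariance

Add a third sensor and an inactive column $e_3$, so that $k=M=3$ and $\gamma^\circ=(1,1,1,0)$. Condition (ii) still holds, but $C$ has rank $2$. The argument in [1] does not reach this case, because the step leading to its eq. (16) inverts $LC$.

At $\gamma=(1,1,0,1)$ we have $R=I$ and $c=(3,1,0)$. Equation (4) gains the decreasing term $\log(1-t)$, and the rank drops at $t=1$.

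## V. Conclusion

For orthogonal sources, the sample covariance is itself a model covariance, and the M-SBL cost along a segment toward it is a sum of monotone scalar terms. This proves the recovery theorem of [1] for every number of sources, whether or not the active columns span the sensor space.
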